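\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\wfomc}{\mathrm{WFOMC}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\lay}{\mathrm{lay}}
\newcommand{\Acy}{\mathrm{Acy}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\ax}[1]{\mathit{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vm}{\mathbf{m}}

\title{Lifted Inference beyond First-Order Logic under Binary Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

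\begin{document}
\maketitle

\begin{abstract}
Weighted First Order Model Counting (WFOMC) for two-variable logic with
counting quantifiers (C$^2$) takes polynomial time even if one relation must
be a directed acyclic graph, a connected graph, a tree or a forest. This
theorem of Malhotra, Bizzaro and Serafini assumes symmetric weights. We extend
it, for each of these axioms, to observed and individually weighted pairs of
elements. For acyclicity and connectivity we allow arbitrary weights inside any
number of clusters of bounded size and at boundedly many hubs. This is best
possible in the following sense. With evidence from a hereditary class of
graphs, the two axioms are tractable if the class grows more slowly than the
Bell numbers, and \#P-hard under non-uniform reductions otherwise. Trees and
forests, directed or not, tolerate much more: they remain tractable under
evidence of bounded clique-width, and under arbitrary weights on a graph of
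logarithmic treewidth. For minor-closed classes of Gaifman graphs we obtain a
complete classification for all the axioms.
\end{abstract}

\noindent\textbf{Keywords:} Lifted Inference, Weighted Model Counting, Binary
Evidence, Directed Acyclic Graphs, Connected Graphs, Forests, Hereditary Classes

\section{Introduction}

Statistical relational models such as Markov Logic Networks \cite{RD} describe
distributions over relational structures by weighted formulas. Probabilities in
these models are ratios of \emph{weighted first order model counts}
\begin{equation}\label{eq:wfomc}
  \wfomc(\Psi,W)=\sum_{\omega\models\Psi}W(\omega),
\end{equation}
where $\omega$ ranges over the interpretations on a domain of size $n$ and $W$
is a weight function. A logic is \emph{domain-liftable} if this sum can be
computed in time polynomial in $n$ for each of its sentences.

Two-variable logic with counting quantifiers, C$^2$, is domain-liftable
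\cite{Kuz}. Malhotra, Bizzaro and Serafini \cite{MBS} proved that it stays so
when one relation is subject to one of six axioms: directed acyclic graph
(DAG), connected graph, tree, forest, directed tree or directed forest. Their
theorem concerns \emph{symmetric} weights, under which all domain elements are
interchangeable. A citation network or a genealogy, however, is usually
observed in part, and conditioning on observed links destroys the symmetry.
Some restriction on such \emph{binary evidence} is unavoidable, since in
general it makes counting \#P-hard even without axioms \cite{VD12}. The
strongest results we know of allow either axioms with evidence on single
elements \cite{KKWW}, or binary evidence of bounded treewidth without axioms
\cite{Kula}.

In this paper we combine the axioms with binary evidence, and find the limit of
this combination. First, all six axioms remain tractable under
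\emph{clustered} weights (Theorems~\ref{thm:dag}, \ref{thm:con}
and~\ref{thm:forest}). Here the domain consists of boundedly many hubs and any
number of clusters of bounded size. Atoms at a hub or inside a cluster have
arbitrary weights, and the other weights depend on a colouring with boundedly
many colours. The theorem of \cite{MBS} is contained in the case of one colour,
singleton clusters and no hubs.

Second, the four tree and forest axioms remain tractable far beyond clusters
(Theorem~\ref{thm:forest}). If the exceptional pairs form a graph of treewidth
$t$, the running time is $2^{O(t)}$ times a polynomial whose degree does not
depend on $t$. Dense evidence of bounded clique-width also takes polynomial
time. In both cases the forest may use any pair of elements, and the sentence
may contain further binary predicates that are not observed at all.

Third, no such extension exists for acyclicity or connectivity. Both become
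\#P-hard when the evidence is a disjoint union of paths. More generally, let
the evidence come from a hereditary graph class $\cG$. Then the two axioms are
tractable if $\cG$ has fewer than $\Bell(n)$ labeled $n$-vertex graphs for
infinitely many $n$, and otherwise they are not, unless
$\#\mathrm{P}\subseteq\mathrm{FP/poly}$ (Theorem~\ref{thm:bell}). The tractable
classes are exactly the clustered ones. Thus evidence separates axioms that
behave alike under symmetric weights.

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:background} fixes the setting.
Sections~\ref{sec:main}--\ref{sec:forest} contain the algorithms, and
Section~\ref{sec:limits} the hardness results and classifications. Two
preparatory reductions are proved in the appendix.

\section{Related Work}\label{sec:related}

Domain-liftability was proved for the two-variable fragment in \cite{VdB,VMD}
and for C$^2$ with cardinality constraints in \cite{Kuz}, while three variables
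are intractable \cite{Beame}. The tree axiom was added in \cite{vBK}, the
linear order axiom in \cite{TK}, and acyclicity, connectivity and forests in
\cite{MBS}. Kuang et al.\ \cite{KKWW} obtained these and further axioms from
graph polynomials, and allowed unary evidence. Axioms on two relations are
studied in \cite{TwoRel}. Zou et al.\ \cite{Zou} count graphs of bounded
treewidth with monadic second-order properties. There the width restricts the
models, and the algorithm takes no binary evidence.

Binary evidence was shown to be hard in \cite{VD12}. Evidence of bounded
Boolean rank reduces to unary evidence \cite{VD13}; in our terms it has
singleton clusters. The closest work to ours is that of K\r{u}la et al.\
\cite{Kula}, who treat C$^2$ without axioms under evidence and asymmetric
weights of bounded treewidth. We show that their theorem extends to trees and
forests, and that it fails for acyclicity and connectivity at treewidth one,
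unless $\#\mathrm{P}\subseteq\mathrm{FP}$.

Our proofs use several known ideas. The layer expansions in
Sections~\ref{sec:dag} and~\ref{sec:con} are classical \cite{Robinson,Stanley},
and removing one layer at a time is the method of \cite{MBS,KKWW}. Counting
unrooted forests by anticommuting variables, through the identity
$|V|-|E|=1$ for trees, is due to Caracciolo et al.\ \cite{CJSSS}. Determinants
are evaluated along tree decompositions in \cite{BCKN}, and subgraphs of a
given graph are counted along clique-width expressions in \cite{GHN,MRAG}.
Lemma~\ref{lem:equal} adapts the reduction to 4-Partition in \cite{GJ}. The
structure theory of hereditary classes around the Bell numbers is due to
Balogh, Bollob\'as and Weinreich \cite{BBW00,BBW05}; see also \cite{ACFL}.

\section{Background}\label{sec:background}

\subsection{Basic Notation}

The domain is $[n]=\{1,\dots,n\}$ with $n\ge1$, and $\ind{\cdot}$ is the
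indicator of a statement. Graphs are simple, and graph classes are closed under
isomorphism. A class $\cG$ is \emph{hereditary} if it is closed under induced
subgraphs, and $\cG_n$ denotes the set of its members on $[n]$. The number
$\Bell(n)$ of partitions of $[n]$ satisfies \cite{dB}
\begin{equation}\label{eq:bell}
  \ln\Bell(n)=n\ln n-(1+o(1))\,n\ln\ln n .
\end{equation}
Sentences are always fixed, and the constants in $O(\cdot)$ may depend on them.
Running times count bit operations.

\subsection{First-Order Logic}

Vocabularies consist of unary and binary predicates, and equality is available.
C$^2$ has two variables $x,y$ and the additional quantifiers $\exists^{=j}$,
$\exists^{\le j}$ and $\exists^{\ge j}$. We write $\omega_R$ for the relation
that interprets $R$ in $\omega$, and $|R|$ for its size. A \emph{cardinality
constraint} $\Gamma$ is a Boolean combination of linear inequalities in these
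sizes. It is always part of the input. A \emph{1-type} $i\in[u]$ is a truth
assignment to the atoms in the single variable $x$. A \emph{2-table} $l$ is a
truth assignment to the atoms $P(x,y)$ and $P(y,x)$, for $x\neq y$. We write
$ijl(x,y)$ for $i(x)\land j(y)\land l(x,y)\land x\ne y$.

The six axioms are those of \cite{MBS}. $\ax{Acyclic}(R)$ says that $\omega_R$
has no directed cycle and no loop. $\ax{DirectedForest}(R)$ adds that all
indegrees are at most one, and $\ax{DirectedTree}(R)$ further adds that exactly
one indegree is zero. A predicate for the root is definable in C$^2$, so we
omit it. $\ax{Connected}(R)$, $\ax{Tree}(R)$ and $\ax{Forest}(R)$ say that
$\omega_R$ is symmetric and irreflexive and is a graph of the named kind.

\subsection{Weighted First Order Model Counting}

\begin{definition}
A \emph{weight function} $W$ on $[n]$ lists two rational numbers
$w(g),\bar w(g)$ for each ground atom $g$. The weight of an interpretation is
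\[
  W(\omega)=\prod_{g:\ \omega\models g}w(g)\prod_{g:\ \omega\models\neg g}\bar w(g).
\]
It is \emph{symmetric} if the two numbers depend only on the predicate of $g$.
For $a\ne b$, the \emph{label} $\lambda(a,b)$ is the list of the weights of
$P(a,b)$ and $P(b,a)$, over all binary predicates $P$.
\end{definition}

The weight function is part of the input. \emph{Evidence} that $g$ is true is
imposed by setting $\bar w(g)=0$, and evidence that $g$ is false by setting
$w(g)=0$. Note that $\lambda(a,b)$ determines $\lambda(b,a)$. All our
restrictions concern labels only, so the atoms $P(a)$ and $P(a,a)$ may always
have arbitrary weights.

The known elimination of quantifiers and cardinality constraints works in this
setting. The appendix proves the form we need.

\begin{proposition}[after \cite{VMD,Kuz}]\label{prop:normal}
For each C$^2$ sentence $\Phi$ there is a quantifier-free formula $\psi(x,y)$,
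over a larger vocabulary, with the following property. For every
rational-valued function $A$ of a relation, and all $\Gamma$ and $W$, the sum
$\sum_{\omega\models\Phi\land\Gamma}W(\omega)A(\omega_R)$ can be computed in
polynomial time from polynomially many sums
$\sum_{\omega\models\forall xy.\psi}W'(\omega)A(\omega_R)$. Each $W'$ is
computable in polynomial time, and pairs with equal labels under $W$ have equal
labels under $W'$.
\end{proposition}

Given $\psi$ and $W$, let $w_a(i)$ be the product of the weights of the
literals in $i(a)$ if $i(x)\models\psi(x,x)$, and $0$ otherwise. Let
$v_{ab}(i,j,l)$ be the product of the weights of the literals in $l(a,b)$ if
$ijl(x,y)\models\psi(x,y)\land\psi(y,x)$, and $0$ otherwise. The function
$v_{ab}$ is determined by $\lambda(a,b)$.

\subsection{Structured Weights}

\begin{definition}\label{def:clustered}
A \emph{$k$-presentation} of $W$ consists of a set $S$ of at most $k$
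\emph{hubs}, a partition of $[n]\setminus S$ into \emph{clusters} of size at
most $k$, a colouring $\chi:[n]\setminus S\to[k]$ and a table $T$, such that
\[
  \lambda(a,b)=T(\chi(a),\chi(b))\qquad\text{whenever $a$ and $b$ lie in different clusters.}
\]
We call $W$ \emph{$k$-clustered} if it has a $k$-presentation.
\end{definition}

\begin{example}\label{ex:house}
Consider a social network with at most $k$ public figures, in which everyone
else lives in a household of at most $k$ people. Start from symmetric weights.
Give each person individual odds of smoking, and observe or reweight in any way
the ties within households and the ties to public figures. The result is
$k$-clustered, although no two people need be interchangeable.
\end{example}

\begin{definition}\label{def:width}
A \emph{Gaifman graph} of $W$ is a graph on $[n]$ such that all ordered pairs
of distinct non-adjacent elements have the same label.

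For $X\subseteq[n]$, let $\cP_X$ be the partition of $X$ in which $a$ and $a'$
share a class if $\lambda(a,b)=\lambda(a',b)$ for all $b\notin X$. A
\emph{splitting tree} divides $[n]$ recursively into two nonempty parts until
only singletons remain. Its \emph{width} is the maximum of $|\cP_X|$ over the
sets $X$ at its nodes.
\end{definition}

The least width of a splitting tree is the module-width of \cite{Rao}, applied
to labels. If the labels are determined by adjacency in a graph of clique-width
$k$, the unions in a $k$-expression form a splitting tree of width at most $k$.
The reduction of Proposition~\ref{prop:normal} preserves presentations (with a
new table) and Gaifman graphs, and does not increase the width of a splitting
tree. The next lemma, proved in the appendix, finds these structures.

\begin{lemma}\label{lem:find}
Fix $k$, a C$^2$ sentence $\Phi$ and one of the six axioms.
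\begin{enumerate}
\item[(a)] Computing $\wfomc(\Phi\land\Gamma\land\ax{Axiom}(R),W)$ for
$k$-clustered $W$ reduces in polynomial time to the same task for one of
finitely many C$^2$ sentences and a weight function that is given with a
$(k+1)$-presentation without hubs.
\item[(b)] If $W$ arises from symmetric weights by evidence and has a splitting
tree of width at most $k$, then a splitting tree of width $2^{O(k)}$ can be
found in polynomial time.
\end{enumerate}
\end{lemma}

\section{Main Approach: Splitting across Clusters}\label{sec:main}

Counting by splitting \cite{MBS} cuts the domain in two and records how many
elements of each 1-type lie on each side. This record is insufficient for us,
because a cut may pass through many clusters, each with its own weights. We
therefore interpret the clusters first. Their weights then factor out, and only
boundedly many kinds of interpreted cluster remain.

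Let $\Theta_=(x,y)$ and $\Theta_<(x,y)$ be quantifier-free formulas, with
$\Theta_=$ symmetric in $x$ and $y$. A \emph{$p$-layering} of a set is an
ordered partition of it into $p$ nonempty layers. It is \emph{admissible} for
$\omega$ if $\omega\models\Theta_=(a,b)$ for distinct $a,b$ in one layer, and
$\omega\models\Theta_<(a,b)$ whenever $a$ is in an earlier layer than $b$. Let
$\lay_p(\omega)$ be the number of admissible $p$-layerings of $[n]$.

\begin{lemma}[Splitting across Clusters]\label{lem:split}
Fix $\psi$, $\Theta_=$, $\Theta_<$ and $k$. Given $W$ with a $k$-presentation
without hubs, one can compute in polynomial time the numbers
\[
  Z_p=\sum_{\omega\models\forall xy.\psi}W(\omega)\,\lay_p(\omega),\qquad p\in[n].
\]
\end{lemma}

\begin{proof}
A \emph{local interpretation} $\eta$ chooses a model $\eta_C$ of
$\forall xy.\psi$ on each cluster $C$. Its weight is
$W(\eta)=\prod_CW(\eta_C)$. Let $a$ and $b$ lie in different clusters and have
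1-types $i$ and $j$ in $\eta$. Put
\[
  r^{=}_{ab}=\sum_{l:\ ijl\models\Theta_=}v_{ab}(i,j,l),\qquad
  r^{<}_{ab}=\sum_{l:\ ijl\models\Theta_<}v_{ab}(i,j,l).
\]
These numbers depend only on the colours and 1-types of $a$ and $b$. For
distinct $a,b$ in one cluster, put $r^=_{ab}=\ind{\eta\models\Theta_=(a,b)}$
and $r^<_{ab}=\ind{\eta\models\Theta_<(a,b)}$. For $Y\subseteq[n]$ define
\[
  L_p(\eta,Y)=\sum_{\text{$p$-layerings of }Y}\
  \prod_{\{a,b\}\text{ in one layer}}r^=_{ab}
  \prod_{a\text{ in an earlier layer than }b}r^<_{ab}.
\]
Once $\eta$ and a layering are fixed, the 2-tables between clusters can be
chosen independently. Hence $Z_p=\sum_\eta W(\eta)L_p(\eta,[n])$. We have
$L_0(\eta,Y)=\ind{Y=\emptyset}$, and removing the first layer gives
\begin{equation}\label{eq:peel}
  L_p(\eta,Y)=\sum_{\emptyset\ne B\subseteq Y}\kappa(\eta,Y,B)\,L_{p-1}(\eta,Y\setminus B),
  \qquad
  \kappa(\eta,Y,B)=\prod_{\{a,b\}\subseteq B}r^=_{ab}\prod_{\substack{a\in B\\ b\in Y\setminus B}}r^<_{ab}.
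\end{equation}

If a cluster $C$ meets $Y$, number the elements of $C\cap Y$ increasingly by
$1,\dots,s$. The \emph{shape} of $C\cap Y$ is the coloured interpretation on
$[s]$ induced by $\chi$ and $\eta$. The set $\Sigma$ of possible shapes does
not depend on $n$. The \emph{census} $\vm=(m_\sigma)_{\sigma\in\Sigma}$ of
$(\eta,Y)$ counts the clusters for which $C\cap Y$ has shape $\sigma$. The
\emph{refined census} $\vm'=(m'_{\sigma,J})$ of $(\eta,Y,B)$ counts those among
them for which $C\cap B$ occupies the set of positions $J$.

The refined census determines $\kappa(\eta,Y,B)$. Indeed, it lists the
interpreted, coloured sets $C\cap Y$ together with their intersections with
$B$, and every factor of $\kappa$ can be read from this list and $T$. It also
determines the census of $(\eta,Y\setminus B)$, which we denote by
$\mathrm{rest}(\vm')$. Both are computable from $\vm'$ in polynomial time. The
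number of sets $B$ with a given refined census is a product of multinomial
coefficients. By induction on $p$, equation~\eqref{eq:peel} therefore shows
that $L_p(\eta,Y)$ depends only on the census, and that
\begin{equation}\label{eq:census}
  L_p(\vm)=\sum_{\vm'}\Bigl(\prod_{\sigma\in\Sigma}\frac{m_\sigma!}{\prod_J m'_{\sigma,J}!}\Bigr)
  \,\kappa(\vm')\,L_{p-1}(\mathrm{rest}(\vm')).
\end{equation}
The sum is over all $\vm'$ such that $\sum_Jm'_{\sigma,J}=m_\sigma$ for each
$\sigma$, and $m'_{\sigma,J}>0$ for some $\sigma$ and some $J\ne\emptyset$.
There are at most $(n+1)^{|\Sigma|}$ censuses and $(n+1)^{2^k|\Sigma|}$ refined
censuses.

Finally, the total weight $c(\vm)$ of the $\eta$ for which $(\eta,[n])$ has
census $\vm$ is the coefficient of $\prod_\sigma t_\sigma^{m_\sigma}$ in
\[
  \prod_{C}\ \sum_{\eta_C\models\forall xy.\psi}W(\eta_C)\,t_{\mathrm{shape}(C,\eta_C)} .
\]
This is a product of at most $n$ linear forms in $|\Sigma|$ variables, so it
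can be expanded in polynomial time. We return $Z_p=\sum_\vm c(\vm)L_p(\vm)$,
evaluating \eqref{eq:census} with memoisation from the censuses with
$c(\vm)\neq0$. Every census reached belongs to an actual pair $(\eta,Y)$. So
every stored number is a sum of $2^{O(n^2)}$ products of weights of distinct
atoms, and has polynomial length.
\end{proof}

Table~\ref{tab:inst} lists the two instances of the lemma that we use.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
Axiom & $\Theta_=(x,y)$ & $\Theta_<(x,y)$ & Coefficient of $Z_p$\\ \hline
$\ax{Acyclic}(R)$ & $\neg R(x,y)\land\neg R(y,x)$ & $\neg R(y,x)$ & $(-1)^{n-p}$\\
$\ax{Connected}(R)$ & $\top$ & $\neg R(y,x)$ & $(-1)^{p-1}/p$
\end{tabular}
\caption{Layer conditions for acyclicity and connectivity.}\label{tab:inst}
\end{table}

\section{WFOMC with DAG Axiom}\label{sec:dag}

In this section admissibility refers to the first row of Table~\ref{tab:inst}:
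every arc must lead to a strictly later layer.

\subsection{Counting Directed Acyclic Graphs}

\begin{proposition}[cf.\ \cite{Robinson,Stanley}]\label{prop:dag}
If $\omega_R$ has no loops, then
$\ind{\omega\models\ax{Acyclic}(R)}=\sum_{p}(-1)^{n-p}\lay_p(\omega)$.
\end{proposition}

\begin{proof}
If there is a cycle, no layering is admissible. For a DAG we use induction on
$n$, where the empty domain has only the layering with $p=0$. The first layer
can be any nonempty set $B$ of sources, and the other layers form any
admissible layering of the remaining DAG. So the sum equals
$\sum_B(-1)^{|B|-1}$. This is $1$ because a source exists.
\end{proof}

We record a consequence for Section~\ref{sec:limits}. Let $F$ be a graph on
$[n]$ whose components have sizes $n_1,\dots,n_h$. For a partition $\pi$ of
$[h]$ into $|\pi|$ blocks, put
\[
  I(\pi)=\sum_{B\in\pi}\binom{\sum_{i\in B}n_i}{2}.
\]
Let $\Acy(F)$ be the total weight of the DAGs on $[n]$ when an arc has weight
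$-1$ if it lies on an edge of $F$, and weight $1$ otherwise. Apply
Proposition~\ref{prop:dag} and fix a layering. A pair in different layers
contributes the factor $1-1$ if it is an edge of $F$, and $1+1$ if not. Only
layerings whose layers are unions of components survive, and so
\begin{equation}\label{eq:acy}
  \Acy(F)=\sum_\pi(-1)^{n-|\pi|}\,|\pi|!\;2^{\binom n2-I(\pi)} .
\end{equation}

\subsection{DAG Axiom with Clustered Weights}

\begin{theorem}\label{thm:dag}
For every C$^2$ sentence $\Phi$ and every $k$, the count
$\wfomc(\Phi\land\Gamma\land\ax{Acyclic}(R),W)$ is computable in polynomial
time on $k$-clustered weight functions $W$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:find}(a) and Proposition~\ref{prop:normal}, we may assume
that a presentation without hubs is given and that the sentence is
$\forall xy.\psi\land\ax{Acyclic}(R)$. Adding the conjunct $\neg R(x,x)$ to
$\psi$ does not change the count. By Proposition~\ref{prop:dag} the count is
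then $\sum_p(-1)^{n-p}Z_p$, and Lemma~\ref{lem:split} applies.
\end{proof}

\begin{example}
Binary phylogenetic networks are definable in C$^2$ with the DAG axiom
\cite{MBS}. Prescribe some arcs and forbid others, so that the pairs involved
form a graph with components of bounded size. By Theorem~\ref{thm:dag}, the
networks that comply can be counted in polynomial time, even when there are
linearly many such conditions.
\end{example}

\section{WFOMC with Connectivity Axiom}\label{sec:con}

We now use the second row of Table~\ref{tab:inst}. For a symmetric relation, a
layering is admissible if no edge joins two layers.

\subsection{Counting Connected Graphs}

\begin{proposition}\label{prop:con}
If $\omega_R$ is symmetric and irreflexive, then
\[
\ind{\omega\models\ax{Connected}(R)}=\sum_{p=1}^n\frac{(-1)^{p-1}}{p}\lay_p(\omega).
\]
\end{proposition}

\begin{proof}
Let $\omega_R$ have $c$ components. Then $\lay_p(\omega)$ is the number of
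surjections from $[c]$ to $[p]$, so
$z^c=\sum_p\binom zp\lay_p(\omega)$ as polynomials in $z$. Compare the
coefficients of $z$.
\end{proof}

For $F$ as in Section~\ref{sec:dag}, let $\Con(F)$ be the number of connected
graphs on $[n]$ that contain $F$. A layering can be admissible for such a graph
only if its layers are unions of components of $F$. The non-edges of $F$ inside
the layers are then free. Proposition~\ref{prop:con} gives
\begin{equation}\label{eq:con}
  \Con(F)=\sum_\pi(-1)^{|\pi|-1}\,(|\pi|-1)!\;2^{I(\pi)-|E(F)|}.
\end{equation}

\subsection{Connectivity Axiom with Clustered Weights}

\begin{theorem}\label{thm:con}
For every C$^2$ sentence $\Phi$ and every $k$, the count
$\wfomc(\Phi\land\Gamma\land\ax{Connected}(R),W)$ is computable in polynomial
time on $k$-clustered weight functions $W$.
\end{theorem}

\begin{proof}
Reduce as in Theorem~\ref{thm:dag}, and add to $\psi$ the conjuncts
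$\neg R(x,x)$ and $R(x,y)\to R(y,x)$. By Proposition~\ref{prop:con} the count
is $\sum_p(-1)^{p-1}Z_p/p$, which Lemma~\ref{lem:split} computes.
\end{proof}

In particular, exact inference in the connected ``smokers and friends'' model
of \cite{MBS} takes polynomial time under all the observations of
Example~\ref{ex:house}.

\section{Trees and Forests}\label{sec:forest}

In \cite{MBS}, trees and forests are derived from acyclicity and connectivity.
Section~\ref{sec:limits} shows that those two axioms are hard beyond clustered
weights, so we take a different route. We replace the axiom by a determinant,
and evaluate the resulting sum along a decomposition of the evidence.

\subsection{Reduction to a Determinant}

Let $\Phi_{\mathrm{root}}$ be the C$^2$ sentence, with new binary predicates
$D$ and $M$, that is the conjunction of
\begin{align*}
 &\forall xy.\ R(x,y)\leftrightarrow\bigl(D(x,y)\lor D(y,x)\lor M(x,y)\lor M(y,x)\bigr),\\
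 &\forall xy.\ \neg\bigl(M(x,y)\land M(y,x)\bigr),\qquad
  \forall x\,\exists^{\le1}y.\ \bigl(M(x,y)\lor M(y,x)\bigr),\\
 &\forall x.\ \bigl(\exists y.\,(M(x,y)\lor M(y,x))\bigr)\to\neg\exists y.\,D(y,x).
\end{align*}
Thus $M$ is an oriented matching on the roots of $D$. Give each true $M$-atom
the weight $-1/2$, and all other new literals the weight $1$.

\begin{proposition}\label{prop:root}
For any interpretation of $R$, the total weight of the pairs $(D,M)$ that
satisfy $\Phi_{\mathrm{root}}\land\ax{DirectedForest}(D)$ is $1$ if
$\ax{Forest}(R)$ holds, and $0$ otherwise.
\end{proposition}

\begin{proof}
Each $M$-arc joins two different trees of $D$, and each tree meets at most one
$M$-arc. So if a pair $(D,M)$ exists, then $R$ is a forest with at most one
$M$-arc per component. Conversely, let $R$ be a forest. The choices on its
components are independent. On a component with $s$ vertices we choose either
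one of $s$ roots or one of $2(s-1)$ possible $M$-arcs, and $D$ must then point
away from the chosen root or arc. The total is $s-\frac12\cdot2(s-1)=1$.
\end{proof}

Moreover, $\ax{Tree}(R)$ is equivalent to $\ax{Forest}(R)\land|R|=2n-2$, and
$\ax{DirectedTree}(R)$ is equivalent to $\ax{DirectedForest}(R)\land|R|=n-1$.
The new predicates have symmetric weights, so equal labels stay equal. It
therefore suffices to treat $\ax{DirectedForest}(R)$.

Let $N(\omega_R)$ be the $n\times n$ matrix with $N_{aa}=1$ and
$N_{ab}=-\ind{\omega\models R(a,b)}$ for $a\neq b$.

\begin{proposition}\label{prop:det}
If $\omega_R$ has no loops and all its indegrees are at most one, then
$\det N(\omega_R)=\ind{\omega\models\ax{Acyclic}(R)}$.
\end{proposition}

\begin{proof}
The directed cycles of $\omega_R$ are pairwise disjoint. So the nonzero terms
of the Leibniz expansion correspond to the sets of cycles. A cycle of length
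$s$ contributes the factor $(-1)^{s-1}(-1)^s=-1$. With $c$ cycles the
determinant is $\sum_j\binom cj(-1)^j=\ind{c=0}$.
\end{proof}

We add the two hypotheses of Proposition~\ref{prop:det} to $\Phi$, replace the
axiom by the factor $A=\det N$, and then apply Proposition~\ref{prop:normal}.
It remains to compute sums of the form
\begin{equation}\label{eq:Z}
  Z=\sum_{\omega\models\forall xy.\psi}W(\omega)\det N(\omega_R).
\end{equation}

\subsection{A Product Formula}

Take the exterior algebra over $\mathbb{Q}$ with generators
$\bar\theta_a,\theta_a$ for $a\in[n]$. The generators anticommute and have
square zero, and elements of even degree are central. The \emph{top
coefficient} of an element is its coefficient of
$\prod_a\bar\theta_a\theta_a$. For any matrix $N$, the top coefficient of
\begin{equation}\label{eq:berezin}
  \prod_{a,b}(1+N_{ab}\bar\theta_a\theta_b)=\prod_a\Bigl(1+\bar\theta_a\sum_bN_{ab}\theta_b\Bigr)
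\end{equation}
is $\det N$, by the Leibniz formula.

Let $\cA$ be the algebra of functions from 1-type assignments $\tau\in[u]^n$ to
this exterior algebra, with pointwise operations. Let $e_{a,i}\in\cA$ be the
indicator of $\tau(a)=i$. For $U\in\cA$, let $\int U$ be the sum over $\tau$ of
the top coefficient of $U(\tau)$. Define
\begin{align*}
 f_a&=\sum_iw_a(i)\,e_{a,i}\,(1+\bar\theta_a\theta_a),\\
 g_{ab}&=\sum_{i,j,l}v_{ab}(i,j,l)\,e_{a,i}\,e_{b,j}\,
   \bigl(1-\ind{l\models R(x,y)}\,\bar\theta_a\theta_b\bigr)
   \bigl(1-\ind{l\models R(y,x)}\,\bar\theta_b\theta_a\bigr).
\end{align*}
These \emph{factors} are central, each has a bounded number of terms, and
$g_{ab}=g_{ba}$. Expanding their product over all choices of 1-types and
2-tables, and using \eqref{eq:berezin}, we obtain
\begin{equation}\label{eq:product}
  Z=\int\prod_af_a\prod_{a<b}g_{ab}.
\end{equation}

A permutation $\pi$ of $[n]$ acts on $\cA$ as an algebra automorphism, by
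replacing the index $a$ with $\pi(a)$ in $e_{a,i}$, $\bar\theta_a$ and
$\theta_a$. It preserves $\int$, because the elements $\bar\theta_a\theta_a$
commute. Also,
\begin{equation}\label{eq:equiv}
  \pi g_{ab}=g_{\pi(a)\pi(b)}\qquad\text{if }\lambda(a,b)=\lambda(\pi(a),\pi(b)).
\end{equation}

\subsection{Merging Summaries}

For $X\subseteq[n]$, an \emph{$X$-monomial} is a product
$\prod_{a\in X}e_{a,i_a}\mu_a$, in increasing order of $a$, with
$\mu_a\in\{1,\bar\theta_a,\theta_a,\bar\theta_a\theta_a\}$. It gives each
element of $X$ one of $q=4u$ \emph{states}, which we order arbitrarily. The
$X$-monomials span a subalgebra $\cA_X$. Since $\sum_ie_{a,i}=1$, we have
$\cA_X\subseteq\cA_Y$ for $X\subseteq Y$. The product of an $X$-monomial and a
$Y$-monomial is zero or, up to sign, an $(X\cup Y)$-monomial.

For a family $\cP$ of disjoint subsets of $[n]$, let $\Sym(\cP)$ be the group
of permutations that map each member of $\cP$ to itself and fix all other
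elements. Write
\[
  U\equiv_\cP U'\quad\text{if}\quad\sum_{\pi\in\Sym(\cP)}\pi U=\sum_{\pi\in\Sym(\cP)}\pi U'.
\]
This relation respects linear combinations and has the following properties.
The third follows by summing over cosets, and the others are immediate.
\begin{enumerate}
\item[S1.] $U\equiv_\cP\pi U$ for all $\pi\in\Sym(\cP)$.
\item[S2.] If $U\equiv_\cP U'$ and $\Sym(\cP)$ fixes $V$, then
$UV\equiv_\cP U'V$ and $VU\equiv_\cP VU'$.
\item[S3.] If $U\equiv_\cP U'$ and $\Sym(\cP)\subseteq\Sym(\cQ)$, then
$U\equiv_\cQ U'$.
\item[S4.] If $U\equiv_\cP U'$, then $\int U=\int U'$.
\end{enumerate}

Let the members of $\cP$ be subsets of $X$. An $X$-monomial is \emph{sorted} if
its states are non-decreasing on each member of $\cP$. A \emph{$\cP$-summary}
of $U\in\cA_X$ is a linear combination $\tilde U$ of sorted $X$-monomials with
$\tilde U\equiv_\cP U$. By S1, any explicit combination of $X$-monomials can be
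turned into a summary by \emph{sorting}: apply a suitable permutation to each
term, compute the sign caused by reordering the generators, and collect equal
monomials. If $\cP$ has $k$ members and leaves $t$ elements of $X$ uncovered,
then a summary has at most
\begin{equation}\label{eq:size}
  q^{t}(n+1)^{qk}
\end{equation}
terms.

\begin{lemma}[Merging]\label{lem:merge}
Let $X',X'',B\subseteq[n]$ be disjoint. Let $\cP'$ and $\cP''$ partition $X'$
and $X''$ into at most $k$ classes each, such that $\lambda(a,b)$ for $a\in X'$
and $b\in X''$ depends only on the classes of $a$ and $b$. From a
$\cP'$-summary of $U'\in\cA_{X'\cup B}$ and a $\cP''$-summary of
$U''\in\cA_{X''\cup B}$, one can compute a $(\cP'\cup\cP'')$-summary of
\[
  U=U'U''\prod_{a\in X',\,b\in X''}g_{ab}\ \in\ \cA_{X'\cup X''\cup B}
\]
with $2^{O(|B|)}n^{O(k)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Put $\cP=\cP'\cup\cP''$ and list $X'\times X''$ lexicographically. Let $V_j$ be
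the product of the $g_{ab}$ over the pairs that come after the first $j$. We
construct explicit elements $E_0,E_1,\dots$ such that
\begin{equation}\label{eq:invariant}
  E_jV_j\equiv_\cP U .
\end{equation}

Let $E_0$ be the product of the two given summaries. The group $\Sym(\cP')$
fixes every element of $\cA_{X''\cup B}$, and $\Sym(\cP'')$ fixes every element
of $\cA_{X'\cup B}$. Applying S2 and S3 twice gives $E_0\equiv_\cP U'U''$. By
\eqref{eq:equiv}, $\Sym(\cP)$ permutes the factors of $V_0$. So S2 gives
\eqref{eq:invariant} for $j=0$.

Now let $(a,b)$ be the $j$th pair. Form $\cP_j$ by dividing each class of
$\cP'$ into its elements below $a$, equal to $a$ and above $a$, and each class
of $\cP''$ into its elements up to $b$ and above $b$. This gives at most $4k+1$
nonempty sets. The pairs that occur in $V_j$ are
\[
  \bigl(\{a\}\times\{b'\in X'':b'>b\}\bigr)\ \cup\ \bigl(\{a'\in X':a'>a\}\times X''\bigr).
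\]
The group $\Sym(\cP_j)$ maps this set to itself and preserves the labels on it,
so it fixes $V_j$. Let $E_j$ be the result of sorting $E_{j-1}g_{ab}$ with
respect to $\cP_j$. By S2,
\[
  E_jV_j\equiv_{\cP_j}E_{j-1}g_{ab}V_j=E_{j-1}V_{j-1}.
\]
Since $\Sym(\cP_j)\subseteq\Sym(\cP)$, S3 gives \eqref{eq:invariant}.

After the last pair we have $V_j=1$, and we sort $E_j$ with respect to $\cP$.
There are at most $n^2$ steps. By \eqref{eq:size}, each of them handles
$2^{O(|B|)}n^{O(k)}$ terms.
\end{proof}

\subsection{WFOMC with Tree and Forest Axioms}

\begin{theorem}\label{thm:forest}
Let $\Phi$ be a C$^2$ sentence and let $\ax{Axiom}$ be $\ax{Tree}$,
$\ax{Forest}$, $\ax{DirectedTree}$ or $\ax{DirectedForest}$. On inputs of
length $s$, the count $\wfomc(\Phi\land\Gamma\land\ax{Axiom}(R),W)$ is
computable
\begin{enumerate}
\item[(a)] in time $2^{O(t)}s^{O(1)}$, given a Gaifman graph of $W$ of
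treewidth $t$;
\item[(b)] in time $n^{O(k)}s^{O(1)}$, given a splitting tree of width $k$;
\item[(c)] in polynomial time for each fixed $k$, with no decomposition given,
if $W$ is $k$-clustered, or if $W$ arises from symmetric weights by evidence
and has a splitting tree of width at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to compute \eqref{eq:Z}. By \eqref{eq:product} and S4, its value
can be read from any summary of the product of all factors.

(a) Compute a tree decomposition of width at most $2t+1$ in time $2^{O(t)}n$
\cite{Korhonen}, and make it nice, with empty bags at the root and the leaves
\cite{Cygan}. For a node $z$, let $B_z$ be its bag and let $X_z$ be the set of
elements that occur in bags below $z$ but not in $B_z$. Let
$U_z\in\cA_{X_z\cup B_z}$ be the product of the factors that involve some
element of $X_z$ and no element outside $X_z\cup B_z$. We compute an
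$\{X_z\}$-summary of each $U_z$, starting with $U_z=1$ at the leaves. Children
are denoted by $z'$ and $z''$.
\begin{itemize}
\item If $z$ introduces $b$, then $U_z=U_{z'}\prod_{a\in X_z}g_{ab}$, and $b$
has no neighbour in $X_z$. Apply Lemma~\ref{lem:merge} with $X'=X_z$,
$X''=\{b\}$, $B=B_{z'}$, $U''=1$ and $k=1$.
\item If $z$ forgets $a$, then $U_z=U_{z'}f_a\prod_{b\in B_z}g_{ab}$. The new
factors are fixed by $\Sym(\{X_{z'}\})$. Multiply by them one at a time,
collecting terms (S2), and then sort with respect to $\{X_z\}$ (S3).
\item If $z$ is a join, then
$U_z=U_{z'}U_{z''}\prod_{a\in X_{z'},b\in X_{z''}}g_{ab}$, and no edge joins
$X_{z'}$ to $X_{z''}$. Apply Lemma~\ref{lem:merge} with $B=B_z$ and $k=1$, and
sort with respect to $\{X_z\}$.
\end{itemize}
At the root, $U_z$ is the product of all factors. Each node takes
$2^{O(t)}n^{O(1)}$ operations.

(b) For each set $X$ of the tree we compute a $\cP_X$-summary of the product
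$U_X$ of the factors inside $X$. At a leaf, $U_{\{a\}}=f_a$. If $X$ splits into
$X'$ and $X''$, apply Lemma~\ref{lem:merge} to $\cP_{X'}$ and $\cP_{X''}$ with
$B=\emptyset$. Each class of these two partitions lies in a class of $\cP_X$.
So by S3 we may sort the result with respect to $\cP_X$.

In both algorithms each factor is used once. Hence every coefficient is a
signed sum of $2^{n^{O(1)}}$ products of weights of distinct atoms, and has
polynomial length.

(c) In the second case, combine (b) with Lemma~\ref{lem:find}(b). In the first
case, apply Lemma~\ref{lem:find}(a), split off one cluster at a time, and split
each cluster arbitrarily. A subset of a cluster has at most $k+1$ elements, and
a union $X$ of clusters has at most one class of $\cP_X$ per colour. So the
width is at most $k+1$, and (b) applies.
\end{proof}

\begin{example}
Suppose that part of a genealogy is known, in the form of confirmed and
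excluded parent--child links that make up a graph of treewidth $O(\log n)$.
Take any two-variable Markov Logic Network with rational multiplicative weights
and the hard constraint $\ax{DirectedForest}(R)$. By
Theorem~\ref{thm:forest}(a), the conditional probability of any unobserved link
is computable in polynomial time.
\end{example}

\section{Limits of Liftability}\label{sec:limits}

We now show that Theorems~\ref{thm:dag} and~\ref{thm:con} cover every
hereditary class of evidence graphs on which their axioms can be tractable. The
reason is that \eqref{eq:acy} and \eqref{eq:con} encode a number partitioning
problem in the sizes of the components of $F$.

\subsection{Components of Unbounded Size}

\begin{lemma}\label{lem:equal}
The following problem is \#P-hard. Given positive integers $a_1,\dots,a_r$ in
unary and a divisor $m$ of their sum $A$, count the partitions of $[r]$ into
$m$ blocks that all have sum $A/m$.
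\end{lemma}

\begin{proof}
We reduce from counting perfect matchings in bipartite graphs \cite{Valiant}.
Let both sides be numbered by $[\nu]$, let there be $m$ edges, and assume that
no vertex is isolated. Make $\deg(v)$ copies of each vertex $v$, and mark one
of them. Put $\varepsilon=1$ for marked copies and $\varepsilon=0$ for the
others. The items are the edges and the copies, with the following vectors:
\[
\begin{array}{ll}
 \text{edge }(i,j): & (1,0,0,\nu-i,\nu-j,0),\\
 \text{copy of the left vertex }i: & (0,1,0,i,0,\varepsilon),\\
 \text{copy of the right vertex }j: & (0,0,1,0,j,1-\varepsilon).
\end{array}
\]
The vectors add up to $m\cdot(1,1,1,\nu,\nu,1)$. Read them as six-digit numbers
in base $m\nu+1$. These numbers are polynomially bounded, and no sum of items
has a carry. So a block has sum $A/m$ exactly when it consists of an edge and
one copy of each of its ends, with both copies marked or both unmarked. The
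edges in marked blocks form a perfect matching, and each perfect matching
arises from exactly $\prod_v(\deg(v)-1)!$ partitions.
\end{proof}

\begin{proposition}\label{prop:hard}
From an instance of Lemma~\ref{lem:equal} one can compute in polynomial time
even numbers $n_1,\dots,n_h$, in unary, with the following property. For any
graph $F$ with these component sizes, the answer to the instance is computable
in polynomial time from $F$ and either one of $\Con(F)$ and $\Acy(F)$.
\end{proposition}

\begin{proof}
Let $\alpha$ be the answer. Put $h=r+m$ and $\Lambda=2A^2+1$, and extend the
list by $m$ \emph{bins} $a_{r+1}=\dots=a_h=\Lambda$. For $B\subseteq[h]$, let
$b(B)$ be the number of bins in $B$ and $a(B)$ the sum of its other items. For
a partition $\pi$ of $[h]$, put
\[
  Q(\pi)=\sum_{B\in\pi}\Bigl(\sum_{i\in B}a_i\Bigr)^2
  =\Lambda^2\sum_Bb(B)^2+\Lambda\cdot2\sum_Bb(B)a(B)+\sum_Ba(B)^2 .
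\]
We have $2\sum_Bb(B)a(B)\le2mA<\Lambda$ and $\sum_Ba(B)^2\le A^2<\Lambda$.
Hence $Q(\pi)$ equals $Q^*=\Lambda^2m+2\Lambda A+A^2/m$ if and only if
\[
  \sum_Bb(B)^2=m,\qquad\sum_Bb(B)a(B)=A,\qquad\sum_Ba(B)^2=A^2/m .
\]
The first equation says that no block has two bins. Given this, the second says
that every block has a bin, so there are $m$ blocks. By the Cauchy--Schwarz
inequality, the third then says that $a(B)=A/m$ for all $B$. Thus exactly
$m!\,\alpha$ partitions have $Q(\pi)=Q^*$, and each has $m$ blocks.

Set $n_i=2ha_i$, $\beta=2^{2h^2}$ and $A'=A+m\Lambda$, so that $n=2hA'$ and
$I(\pi)=2h^2Q(\pi)-n/2$. Equations \eqref{eq:con} and \eqref{eq:acy} become
\begin{align*}
  2^{|E(F)|+n/2}\,\Con(F)&=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\beta^{Q(\pi)},\\
  \Acy(F)&=\sum_\pi(-1)^{|\pi|}\,|\pi|!\;\beta^{(A')^2-Q(\pi)} .
\end{align*}
After equal powers of $\beta$ are collected, each coefficient is an integer of
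absolute value at most $h^h\,h!<\beta/2$. Such coefficients are determined by
the value of the sum, and are found by repeated division by $\beta$ with
remainder in $(-\beta/2,\beta/2)$. The coefficient that belongs to $Q^*$ is
$(-1)^{m-1}(m-1)!\,m!\,\alpha$ in the first sum and $(-1)^m(m!)^2\alpha$ in the
second.
\end{proof}

If a predicate $F$ is observed to be the edge relation of the graph $F$, then
$\Con(F)$ and $\Acy(F)$ are the weighted model counts of
\begin{align}
  &\ax{Connected}(R)\land\forall xy.\ F(x,y)\to R(x,y),\label{eq:hardcon}\\
  &\ax{Acyclic}(R)\land\forall xy.\ P(x,y)\leftrightarrow\bigl(R(x,y)\land F(x,y)\bigr).\label{eq:hardacy}
\end{align}
Here true $P$-atoms have weight $-1$ and all other weights are $1$. So both
counts are \#P-hard when $F$ ranges over disjoint unions of paths, of stars, or
of cliques.

\begin{remark}
The negative weight is inessential. The value $\Acy(F)$ is the alternating sum
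over $j$ of the unweighted counts of \eqref{eq:hardacy} under the constraint
$|P|=j$. These counts are therefore \#P-hard too.
\end{remark}

\subsection{Hereditary Classes of Evidence}

By \emph{evidence from $\cG$} we mean that fixed symmetric weights are
conditioned on arbitrary unary literals, and on a distinguished predicate $E$
being the edge relation of a given graph in $\cG_n$.

An \emph{$\ell$-flip} of a graph is obtained by colouring its vertices with
$\ell$ colours, choosing a symmetric relation on the colours, and complementing
the adjacency of distinct vertices with related colours. Repeating the flip
restores the graph. The \emph{half graph} on $2r$ vertices
$a_1,\dots,a_r,b_1,\dots,b_r$ has the edges $a_ib_j$ for $i\le j$. We use the
following known theorem.

\begin{theorem}[\cite{BBW00,BBW05}; see {\cite[Section 2]{ACFL}}]\label{thm:bbw}
Every hereditary class $\cG$ satisfies (I) or (II).
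\begin{enumerate}
\item[(I)] $|\cG_n|\ge\Bell(n)$ for all large $n$, and $\cG$ or the class of
its complements contains one of these seven classes:
\begin{itemize}
\item the disjoint unions of cliques;
\item the graphs with a vertex partition $(V_1,V_2)$ in which each vertex of
$V_2$ has at most one neighbour in $V_1$, where each part is prescribed to be a
clique or to be independent (four classes);
\item the graphs with a vertex partition $(V_1,V_2)$ in which $V_1$ is
independent and its vertices have nested neighbourhoods, where $V_2$ is
prescribed to be a clique or to be independent (two classes).
\end{itemize}
\item[(II)] There are constants $c,\ell,d$ such that each graph in $\cG$, after
deleting at most $c$ vertices, has a partition into at most $\ell$ parts in
which every pair of parts, equal or not, is sparse or dense. A pair is sparse
(dense) if each vertex of either part has at most $d$ neighbours
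(non-neighbours) in the other.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:structure}
Every hereditary class $\cG$ satisfies exactly one of the following.
\begin{enumerate}
\item[(A)] $|\cG_n|<\Bell(n)$ for all large $n$, and there is $k$ such that
evidence from $\cG$ always gives a $k$-clustered weight function.
\item[(B)] $|\cG_n|\ge\Bell(n)$ for all large $n$, and there is $\ell$ such
that $\cG$ contains an $\ell$-flip of every member of one of four families: the
disjoint unions of cliques, of stars, or of paths, or the half graphs.
\end{enumerate}
\end{lemma}

\begin{proof}
The two cases exclude each other, and (I) gives (B) with $\ell=2$. Assume (II).
For each $G\in\cG$, delete the exceptional vertices and flip the dense pairs of
parts. The resulting graph $G^*$ has maximum degree at most $\ell d$.

Suppose that the components of all $G^*$ have size at most some
$k\ge\max(c,\ell)$. Take the deleted vertices as hubs, the parts as colours and
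the components as clusters. Vertices in different clusters are adjacent in $G$
exactly when their pair of parts was flipped, so this gives a $k$-presentation.
To bound $|\cG_n|$, note that there are at least $(n-c)/k$ clusters. A
partition into $j$ blocks arises in at least $j!$ ways by cutting a permutation
into intervals. So there are at most $2^nn!/\lceil(n-c)/k\rceil!$ choices of
clusters once the hubs are fixed. The hubs, the colours, the flip, and the
edges at hubs and inside clusters can be chosen in $2^{O(n)}$ ways. Hence
$\ln|\cG_n|\le(1-1/k)\,n\ln n+O(n)$, and \eqref{eq:bell} gives (A).

Otherwise the components of the graphs $G^*$ have bounded degree and unbounded
size. They then have unbounded diameter, and contain arbitrarily long induced
paths. By heredity, $\cG$ contains an $\ell$-flip of every disjoint union of
paths. In particular, each of the $n!/2$ paths on $[n]$ is an $\ell$-flip of a
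member of $\cG_n$. A graph on $[n]$ has at most $2^{\ell^2}\ell^n$ such flips.
So $\ln|\cG_n|\ge n\ln n-O(n)$, and \eqref{eq:bell} gives (B).
\end{proof}

\begin{theorem}\label{thm:bell}
Let $\cG$ be a hereditary class of graphs.
\begin{enumerate}
\item[(a)] If $|\cG_n|<\Bell(n)$ for infinitely many $n$, then WFOMC with
evidence from $\cG$ takes polynomial time for every C$^2$ sentence with
cardinality constraints and any one of the six axioms.
\item[(b)] Otherwise, for each of $\ax{Acyclic}$ and $\ax{Connected}$, there
are a C$^2$ sentence and symmetric weights for which WFOMC with that axiom and
evidence from $\cG$ is \#P-hard under polynomial-time reductions with
polynomial advice. It then has no polynomial-time algorithm unless
$\#\mathrm{P}\subseteq\mathrm{FP/poly}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), case (A) of Lemma~\ref{lem:structure} holds, and
Theorems~\ref{thm:dag}, \ref{thm:con} and~\ref{thm:forest}(c) apply.

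In (b), case (B) holds. Let $n_1,\dots,n_h$ be the sizes from
Proposition~\ref{prop:hard}, with sum $n$. We give a fixed C$^2$ sentence, and
evidence from $\cG_n$, under which all predicates of the sentence are uniquely
determined and $F$ is a graph with these component sizes. Give these predicates
weight $1$ and conjoin the sentence with \eqref{eq:hardcon} or
\eqref{eq:hardacy}. The count is then $\Con(F)$ or $\Acy(F)$, which proves the
claim.

A flip can be undone as follows. Let the unary evidence make $C_j(a)$ true
exactly if $a$ has colour $j$, and $C'_j(a)$ true exactly if the colour of $a$
is related to $j$. The graph $E'$ before the flip is defined by
\[
  \forall xy.\ E'(x,y)\leftrightarrow\Bigl(x\ne y\land\Bigl(E(x,y)\oplus\bigvee_{j\in[\ell]}\bigl(C'_j(x)\land C_j(y)\bigr)\Bigr)\Bigr),
\]
where $\oplus$ is exclusive or. So we can make $E'$ any member of the family in
(B). For cliques, stars or paths, choose the member with the required component
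sizes and let $F=E'$.

For half graphs, recall that $n$ is even and take the one with $r=n/2$. Mark
$b_1$ and $a_r$ by unary evidence. Require in C$^2$ a symmetric relation
$K\subseteq E'$ with degree one at the marked vertices and degree two
elsewhere. The only solution is the path $b_1a_1b_2a_2\cdots b_ra_r$. Indeed,
$b_1$ must use its only neighbour $a_1$. Once the edges at $b_1,\dots,b_{j-1}$
are forced, the vertices $a_1,\dots,a_{j-2}$ have degree two, so $b_j$ must use
$a_{j-1}$ and $a_j$. Divide this path into segments with $n_1,\dots,n_h$
vertices, and let one more observed unary predicate hold on every second
segment. Define $F$ to consist of the $K$-edges whose ends agree on it.

It remains to construct the member of $\cG$ and its colouring. In case (I) of
Theorem~\ref{thm:bbw} they are explicit. In case (II) the family consists of
the disjoint unions of paths. Each of these on at most $n$ vertices is an
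induced subgraph of the path on $2n$ vertices. So one coloured flip in $\cG$ of
a path of polynomial length suffices as advice.
\end{proof}

Advice is used only because an arbitrary class comes with no procedure for
producing its members. None is needed in case (I), or if $\cG$ contains all
paths.

\subsection{Classes of Gaifman Graphs}

Finally, we classify the setting of \cite{Kula}, where only the Gaifman graph
is restricted. Call an axiom \emph{tractable on $\cH$} if, for every C$^2$
sentence with cardinality constraints, WFOMC with this axiom takes polynomial
time on all weight functions given with a Gaifman graph in $\cH$. Call it
\emph{hard on $\cH$} if this problem is \#P-hard, without advice, for some
sentence and fixed symmetric weights conditioned on evidence. The class $\cH$
has \emph{bounded vertex integrity} if, for some $k$, each member has a set of
at most $k$ vertices whose deletion leaves components of size at most $k$.

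\begin{theorem}\label{thm:gaifman}
Let $\cH$ be a graph class closed under subgraphs.
\begin{enumerate}
\item[(a)] $\ax{Acyclic}$ and $\ax{Connected}$ are tractable on $\cH$ if it has
bounded vertex integrity, and hard on $\cH$ otherwise.
\item[(b)] If $\cH$ is closed under minors, then the four tree and forest
axioms are tractable on $\cH$ if it has bounded treewidth, and hard on $\cH$
otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If the vertex integrity is bounded, the deleted vertices and the remaining
components give a presentation with one colour. Theorems~\ref{thm:dag}
and~\ref{thm:con} apply.

Suppose it is unbounded, and fix $r$. Choose $s$ such that every connected
graph on $s$ vertices contains a path or a star on $r$ vertices. In each member
of $\cH$, take a maximal family of disjoint connected subgraphs on $s$
vertices. Deleting their vertices leaves components of size less than $s$. So
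for some member the family has at least $2r$ subgraphs. That member contains
$r$ disjoint paths or $r$ disjoint stars, each on $r$ vertices. One of the two
alternatives occurs for infinitely many $r$. Hence $\cH$ contains all disjoint
unions of paths or all disjoint unions of stars, and \eqref{eq:hardcon} and
\eqref{eq:hardacy} are hard by Proposition~\ref{prop:hard}.

(b) Bounded treewidth is covered by Theorem~\ref{thm:forest}(a). Otherwise
$\cH$ contains all planar graphs \cite{RS}, on which counting independent sets
is \#P-hard \cite{Vadhan}. With $E$ observed and unit weights, the count of
$\ax{Axiom}(R)\land\forall xy.\,E(x,y)\to\neg(J(x)\land J(y))$ is the number of
independent sets times the number of models of the axiom on $[n]$. The latter
is positive and computable in polynomial time.
\end{proof}

\section*{Conclusion}

The liftability of C$^2$ with a DAG, connectivity, tree or forest axiom does
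not depend on symmetric weights. For acyclicity and connectivity it extends to
clustered weights, and among hereditary classes of evidence it stops at the
Bell numbers. For trees and forests it extends to logarithmic treewidth and
bounded clique-width. We have not implemented the algorithms, and the degrees
of their running times grow quickly with the sentence and the cluster size. Our
lower bound for trees and forests covers only minor-closed classes, which
leaves the following question.
\begin{center}
\emph{Is there a hereditary class of evidence on which C$^2$ is tractable,\\
but C$^2$ with a forest axiom is not?}
\end{center}

\section*{Appendix to Section \ref{sec:background}}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Write each quantifier as a Boolean combination of quantifiers $\exists^{=j}$
with $j\ge0$. Working from the inside out, replace each subformula
$\exists^{=j}y.\,\varphi(x,y)$ with quantifier-free $\varphi$ by a new atom
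$P(x)$, and likewise with $x$ and $y$ exchanged. This leaves a quantifier-free
formula $\varphi_0(x,y)$ and a list of definitions
\begin{equation}\label{eq:definition}
  \forall x.\ P(x)\leftrightarrow\exists^{=j}y.\,\varphi(x,y).
\end{equation}
Each interpretation has exactly one expansion that satisfies the definitions.
It is a model of $\Phi$ if and only if that expansion satisfies
$\forall xy.\varphi_0$.

For each definition, introduce unary predicates $Z,N,S_1,\dots,S_j$ and binary
predicates $F_1,\dots,F_j$. Replace \eqref{eq:definition} by the constraints
$|F_i|=|Z|$ and the universal closures of
\begin{gather*}
 P(x)\to Z(x),\qquad N(x)\leftrightarrow\bigl(Z(x)\land\neg P(x)\bigr),\qquad
 \bigl(Z(x)\land\varphi(x,y)\bigr)\leftrightarrow\bigvee_iF_i(x,y),\\
 \neg\bigl(F_i(x,y)\land F_{i'}(x,y)\bigr)\ \ (i\ne i'),\qquad
 S_i(x)\to\bigl(Z(x)\land\neg F_i(x,y)\bigr).
\end{gather*}
True atoms of $N$ and $S_i$ have weight $-1$, and true atoms of $Z$ have weight
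$1/j!$. All other new literals have weight $1$.

Summing over $S_i$ cancels every choice in which some element of $Z$ has no
$F_i$-successor, and gives the factor $1$ otherwise. Since $|F_i|=|Z|$, in the
remaining choices each element of $Z$ has exactly one $F_i$-successor. Let
$\delta(a)$ indicate that $a$ has exactly $j$ successors under $\varphi$. There
are $\prod_{a\in Z}j!\,\delta(a)$ remaining choices of $F_1,\dots,F_j$, and the
weight of $Z$ cancels the factorials. Summing over $Z$ now gives, for each $a$,
the factor $\delta(a)$ if $P(a)$ holds and $1-\delta(a)$ if not. The product of
these factors is the indicator of \eqref{eq:definition}. This holds for each
interpretation separately, so it remains valid after multiplication by
$W(\omega)A(\omega_R)$.

To remove all cardinality constraints, multiply $w(g)$ by an indeterminate
$z_P$ for each atom $g$ of each predicate $P$. The unconstrained sum becomes a
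polynomial in a fixed number of variables, of degree at most $n^2$ in each.
Interpolate it from its values at $z_P\in[n^2+1]$, and add the coefficients
whose exponents satisfy the constraints. All changes of weights treat the atoms
of a predicate alike, so equal labels stay equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
We may assume $n\ge2$.

(a) Consider an unknown $k$-presentation with hubs $S$, colouring $\chi$ and
table $T$. For each colour in use, choose a cluster in which it occurs. Let $Y$
be the union of these clusters, so that $|Y|\le k^2$. For $a\notin S\cup Y$,
put $\chi'(a)=(\lambda(a,y))_{y\in Y}$. This is determined by $\chi(a)$, so
$\chi'$ takes at most $k$ values.

Let $(a,b)$ and $(a',b')$ be pairs outside $S\cup Y$, each meeting two
different clusters, with $\chi'(a)=\chi'(a')$ and $\chi'(b)=\chi'(b')$. Choose
$y,y'\in Y$ with $\chi(y)=\chi(b)$ and $\chi(y')=\chi(a')$. Then
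\[
  \lambda(a,b)=\lambda(a,y)=\lambda(a',y)=T(\chi(a'),\chi(b))
  =\lambda(y',b)=\lambda(y',b')=\lambda(a',b').
\]
So the labels between the remaining clusters are given by a table $T'$ on the
values of $\chi'$.

The algorithm tries all disjoint $S$ and $Y$ with $|S|\le k$ and $|Y|\le k^2$
for which $\chi'$ takes at most $k$ values. It also tries all tables $T'$ whose
entries are labels of $W$. These are $n^{O(k^2)}$ trials. In each trial, join
$a,b\notin S\cup Y$ if $\lambda(a,b)$ or $\lambda(b,a)$ disagrees with $T'$,
and accept if all components have size at most $k$. Some trial is accepted. It
yields at most $k$ colours, clusters of size at most $k$, and a set
$S\cup Y=\{h_1,\dots,h_s\}$ of at most $k+k^2$ hubs.

To remove the hubs, add unary predicates $H_i$ of weight $1$, with evidence
that $H_i$ holds exactly at $h_i$. For each binary predicate $P$, add unary
predicates $P_i^+,P_i^-$ and the sentence
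\[
  \forall xy.\ H_i(y)\to\Bigl(\bigl(P_i^+(x)\leftrightarrow P(x,y)\bigr)\land\bigl(P_i^-(x)\leftrightarrow P(y,x)\bigr)\Bigr).
\]
The new sentence depends only on $s$, and the new predicates are uniquely
determined. Each binary atom that contains a hub now has a unary copy. Move its
two weights to one such copy. Give the weights $(1,1)$ to the binary atom and
to the unused copies. The count is unchanged, and all pairs that contain a hub
have the same label. So the hubs can be made singleton clusters of one new
colour.

(b) Each atom is observed true, observed false or unobserved, so the number $L$
of labels is bounded in terms of the vocabulary. For a label $c$, let $M_c$ be
the matrix over $\mathrm{GF}(2)$ with entries $\ind{\lambda(a,b)=c}$ and zero
diagonal. Put
\[
  \rho(X)=\sum_c\operatorname{rank}M_c\bigl[X,[n]\setminus X\bigr].
\]
Transposition permutes the matrices $M_c$, so $\rho(X)=\rho([n]\setminus X)$.
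Each summand is submodular, by the submodular inequality for ranks of
submatrices (see \cite{OS06}), and $\rho(\emptyset)=0$. Counting distinct rows
gives
\[
  \rho(X)\le L\,|\cP_X|\qquad\text{and}\qquad|\cP_X|\le2^{\rho(X)} .
\]
So $\rho$ has branch-width at most $Lk$. Oum and Seymour \cite{OS07} give, for
each fixed bound, a polynomial-time algorithm that takes an oracle for a
symmetric, submodular, integer-valued function vanishing on $\emptyset$, and
finds a branch-decomposition within that bound if one exists. Apply it with the
bound $Lk$ and root the result at an edge. This is a splitting tree of width at
most $2^{Lk}$.
\end{proof}

\end{document}
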